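# Transfer Bounds for Adding an Agent to a Fair and Efficient Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Indivisible goods have been divided among agents with additive valuations, and one more agent arrives. Mahara [11] showed that, from a suitable market equilibrium, she can be admitted gradually. In each move every agent gives up at most one good, the allocation stays fractionally Pareto optimal (fPO), and the incumbents stay envy-free up to one good (EF1). We ask how many moves are needed if they are chosen optimally, and which relaxation of EF1 makes this number small.

Let there be $n$ agents and $m$ goods. We prove that $O(n^2m^3)$ single-good transfers suffice if, during the transition, the incumbents need only be envy-free up to *adding* one good to their own bundle and removing one from the other. This holds under Hall's condition, from any equilibrium that is price-EF1 for the incumbents. Every allocation on the way is fPO, and the last is EF1. In contrast, *removing* more goods does not help. For every fixed $k$, if the allocation must stay fPO and the incumbents must stay envy-free up to $k$ goods, the shortest transition has worst-case length $(m/n)^{\Theta(n)}$ for $n\ge k+3$ and $m\ge 40k^2n$. The lower bound places no condition on prices and allows a free choice of the initial and final allocations.

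## 1 Introduction

Under additive valuations, indivisible goods can always be divided so that the result is both envy-free up to one good (EF1) and Pareto optimal [5]. Barman, Krishnamurthy, and Vaish [3] strengthened the second property to fractional Pareto optimality (fPO). They used Fisher market equilibria in which spending is equal up to one good, a condition called pEF1.

Mahara [11] computes such an equilibrium by inserting the agents one at a time. Besides the final allocation, his method gives a way of passing from a division among $n-1$ *incumbents* to one that includes a *newcomer*. Each move takes at most one good from each agent, and at no moment is efficiency lost or an incumbent treated unfairly. This matters when the goods are in use and can only be handed over a few at a time.

His bound on the number of moves is exponential in $n$. This suggests a question that is separate from the running time of any algorithm.

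> How long is the shortest fair and efficient transition that admits a newcomer? If it can be long, what must the incumbents tolerate to make it short?

We compare two standard relaxations of EF1. Under EF$k$, an agent may disregard $k$ goods of the bundle she envies. Under $\mathrm{EF}^1_1$, introduced by Barman and Krishnamurthy [2], she may disregard one good of that bundle and add one good to her own. The first leaves the worst-case length exponential, while the second makes it polynomial.

### 1.1 Related Work

**Fair and efficient allocation.** Mahara's algorithm [11] takes polynomial time for fixed $n$. A strongly polynomial algorithm for EF1 and fPO with arbitrary $n$ has since been reported (see [14, Section 1.4], where it is cited as [DIM+26]). Our question concerns the allocations between the old and new solutions, and fast computation of the endpoints does not answer it. Barman and Krishnamurthy [2] obtain a single $\mathrm{EF}^1_1$ and fPO allocation by rounding a Fisher market equilibrium.

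**Reconfiguration of fair allocations.** Igarashi et al. [10] showed that deciding whether two EF1 allocations are connected by EF1-preserving exchanges is PSPACE-complete. Frank and Suksompong [9] showed that a reconfiguration path can fail to exist even if the intermediate allocations need only be EF$k$. The closest model is that of Chandramouleeswaran, Nimbhorkar, and Rathi [6], who restore EF1, for example after an arrival, by transfers that create no new violation. They show that $m$ transfers suffice for identical valuations and that restoration can be impossible for additive ones. Bredereck et al. [4] minimize the number of reallocated goods without constraining the intermediate allocations. None of the results just described requires efficiency along the way.

### 1.2 Our Contributions

Formal definitions are in Section 2. Our first theorem starts from any solution satisfying the invariant of [11].

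**Theorem 1.1.** *Consider an additive instance satisfying Hall's condition, and a solution $(\mathbf x,w)$ that is pEF1 for the incumbents. There is a sequence of $O(n^2m^3)$ single-good transfers from $\mathbf x$ such that*

1. *every allocation in the sequence is fPO, and in it every incumbent is $\mathrm{EF}^1_1$ toward every agent;*
2. *the last allocation belongs to a solution that is pEF1 for all agents, and hence is EF1.*

The theorem bounds the number of transfers. We make no claim about the time needed to find them.

For the lower bound we allow more freedom. An *$r$-move* is any reallocation in which each agent loses at most $r$ goods. An *EF$k$ admission sequence* is a sequence of fPO allocations such that

- in the first, the newcomer holds no good that an incumbent values;
- in each, every incumbent is EF$k$ toward every incumbent;
- the last is EF$k$ for all $n$ agents.

**Theorem 1.2.** *Let $k,r,R\ge1$ and $n\ge k+3$ be integers. There is an additive instance with $n$ agents, at most $20k^2rnR$ goods, and positive integer values, in which every EF$k$ admission sequence made of $r$-moves has at least*
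$$R^{\lfloor (n+k+1)/(2k+4)\rfloor}$$
*moves.*

The values need only $O(n\log m)$ bits. With more bits they can be made arbitrarily close to identical, although $m$ transfers suffice for identical valuations [6]. Taking $R=\lfloor m/(20k^2rn)\rfloor$ and comparing with Mahara's upper bound (Proposition 2.2) determines the order of the exponent.

**Corollary 1.3.** *Fix $k$ and $r$, and let $n\ge k+3$ and $m\ge40k^2rn$. Over additive instances with $n$ agents and at most $m$ goods that satisfy Hall's condition, the worst-case length of a shortest EF$k$ admission sequence made of $r$-moves is $(m/n)^{\Theta(n)}$.*

The exponential bound of [11] therefore reflects the set of fair and efficient allocations itself. It persists if prices may fall or jump, if pEF1 is abandoned, and if the best starting allocation is chosen in advance.

### 1.3 Our Techniques

For Theorem 1.1, we lower prices from both endpoints until they meet at a fractional equilibrium. We cap the amount charged for each good, as in the spending-restricted markets of Cole and Gkatzelis [7], so the total charge is $O(n)$. We stop each time it has dropped by a fixed inverse-polynomial amount. At each stop we round along a forest, as in [2], but with a margin that keeps the rounding valid until the next stop. Whatever the fractional allocation does between stops can then be skipped.

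For Theorem 1.2, we build a chain of "dials", each recording the ratio of two agents' welfare weights. One sweep of a dial forces $R$ sweeps of the next. Creating oscillations by nested minima and maxima is an idea familiar from the tropical central path of Allamigeon et al. [1]. Shah [14] also uses nearly identical valuations, and large items that tie weights together, in a hardness proof for chores. The main work here is to force the minima and maxima from EF$k$ and fPO alone.

### 1.4 Organization

Section 2 fixes notation. Section 3 proves Theorem 1.1. Section 4 describes the instances of Theorem 1.2, and Section 5 analyzes them. Section 6 lists open questions.

## 2 Preliminaries

**The fair division model.** The agents are $N=[n]$, with $n\ge2$, and the goods are $M=[m]$. Agent $n$ is the newcomer. Agent $i$ has values $v_{ig}\ge0$, and $v_i(S)=\sum_{g\in S}v_{ig}$. Every good has positive value for some agent. *Hall's condition* means that the agents can be matched to distinct goods that they value positively.

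An allocation $\mathbf x$ is a partition of $M$ into bundles $\mathbf x_i$. A *transfer* changes the owner of one good. A fractional allocation $\mathbf z$ has $z_{ig}\ge0$ and $\sum_i z_{ig}=1$, and $\operatorname{supp}\mathbf z_i=\{g: z_{ig}>0\}$.

**Fairness and efficiency notions.** Agent $i$ is *EF$k$ toward* $j$ if $v_i(\mathbf x_i)\ge v_i(\mathbf x_j\setminus Z)$ for some set $Z$ of at most $k$ goods. She is *$\mathrm{EF}^1_1$ toward* $j$ if $v_i(\mathbf x_i\cup Y)\ge v_i(\mathbf x_j\setminus Z)$ for some $Y,Z\subseteq M$ with $|Y|,|Z|\le1$. An allocation is *fPO* if no fractional allocation is at least as good for everyone and better for someone.

**Weights and prices.** Weights $w\in\mathbb R^N_{>0}$ define prices $p_g=\max_i w_iv_{ig}>0$ and sets $\mathrm{MBB}_i=\{g: w_iv_{ig}=p_g\}$. A nonempty $\mathrm{MBB}_i$ is the maximum bang-per-buck set of $i$. We say that $w$ *supports* $\mathbf z$ if $\operatorname{supp}\mathbf z_i\subseteq\mathrm{MBB}_i$ for all $i$.

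**Proposition 2.1** (see [13]). *An allocation is fPO if and only if some positive weight vector supports it.*

**Price envy-freeness.** Write $p(S)=\sum_{g\in S}p_g$ and $p(\mathbf z_i)=\sum_g p_gz_{ig}$. Let $\hat p(S)=\min_{g\in S}p(S\setminus\{g\})$, with $\hat p(\emptyset)=0$. This quantity is monotone in both $S$ and $p$.

A *solution* is an allocation together with supporting weights. It is *pEF1 for* $I\subseteq N$ if
$$\hat p(\mathbf x_j)\le 1\le p(\mathbf x_i)\qquad(j\in N,\ i\in I).$$
The threshold $1$ only fixes the scale of $w$. Each $i\in I$ is then EF1 toward everyone, because $w_iv_i(S)\le p(S)$ with equality for $S=\mathbf x_i$.

**Proposition 2.2** (Mahara [11, Section 4]). *Under Hall's condition there is a sequence of solutions, each pEF1 for the incumbents, with the following properties. In the first, the newcomer holds no good that an incumbent values. The last is pEF1 for $N$. Consecutive allocations differ by a $1$-move, and there are at most $(n-1)(\mathrm e(m+n)/n)^n$ moves.*

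**Nondegenerate instances.** An instance is *nondegenerate* if no cycle $i_1,g_1,\dots,i_\ell,g_\ell,i_{\ell+1}=i_1$ in the bipartite graph of positive values satisfies $\prod_t v_{i_tg_t}=\prod_t v_{i_{t+1}g_t}$. The *difference graph* of $\mathbf z$ and $\mathbf z'$ has an arc $i\to g$ if $z_{ig}>z'_{ig}$, and an arc $g\to i$ if $z_{ig}<z'_{ig}$.

**Observation 2.3.** *In a nondegenerate instance, let $w$ support $\mathbf z$ and let $w'$ support $\mathbf z'$. Then the graph $\{(i,g):z_{ig}>0\}$ is a forest, and the difference graph has no directed cycle.*

*Proof.* Along a directed cycle we have $w_{i_t}v_{i_tg_t}\ge w_{i_{t+1}}v_{i_{t+1}g_t}$, and the reverse inequalities hold for $w'$. Multiplying around the cycle cancels the weights and gives the forbidden equality. On a cycle in the support of $\mathbf z$, the inequalities for $w$ are already equalities. ∎

## 3 Our Transfer Sequence

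We derive Theorem 1.1 from the following statement, in which both endpoints are prescribed.

**Theorem 3.1.** *Let the instance be nondegenerate, and let $I=N$ or $I=N\setminus\{n\}$. The allocations of any two solutions that are pEF1 for $I$ are joined by $O(n^2m^3)$ transfers, through fPO allocations in which every agent of $I$ is $\mathrm{EF}^1_1$ toward every agent.*

Until that theorem is proved, the instance is nondegenerate. A good valued by nobody in $I$ belongs to agent $n$ in every fPO allocation. Setting such goods aside preserves the hypothesis, and returning them preserves the conclusion. We therefore assume that there are none.

Define *capped prices* $q_g=\min\{p_g,2\}$, and use $q(\cdot)$ and $\hat q(\cdot)$ as for $p$. Primed symbols refer to weights $w'$. Put
$$\gamma=\frac1{6nm},\qquad \delta=\frac{\gamma}{3m}.$$

### 3.1 Balanced Allocations

An allocation $\mathbf x$, not necessarily supported by $w$, is *balanced at $w$* if the following conditions hold.

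- **(U)** $\hat q(\mathbf x_j)\le1$ for all $j\in N$.
- **(L)** For each $i\in I$, the set $X=\mathbf x_i\cap\mathrm{MBB}_i$ satisfies $q(X)\ge1-\frac1{2m}$, or satisfies $q(X\cup\{g\})\ge1$ for some $g\in\mathrm{MBB}_i$.

Shrinking a bundle preserves (U), and enlarging it preserves (L).

**Lemma 3.2.** *If $\mathbf x$ is balanced at $w$, then every $i\in I$ is $\mathrm{EF}^1_1$ toward every $j$.*

*Proof.* Suppose that $i$ envies $j$, and let $h$ be a most expensive good of $\mathbf x_j$. By (U), no other good of $\mathbf x_j$ is affected by the cap. Hence $w_iv_i(\mathbf x_j\setminus\{h\})\le1$.

It remains to find $g$ with $w_iv_i(\mathbf x_i\cup\{g\})\ge1$. The second alternative of (L) provides one. Under the first, $w_iv_i(\mathbf x_j)>w_iv_i(\mathbf x_i)\ge1-\frac1{2m}\ge\frac12$. Some $g\in\mathbf x_j$ then has $w_iv_{ig}\ge\frac1{2m}$, and this good suffices. ∎

The next lemma is a two-sided counterpart of the Transfer procedure of [11].

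**Lemma 3.3.** *Two allocations $\mathbf x,\mathbf y$ that are supported by $w$ and balanced at $w$ are joined by at most $m$ transfers through allocations with the same two properties.*

*Proof.* If $\mathbf x\neq\mathbf y$, take a maximal directed path $i_0,g_1,i_1,\dots,g_\ell,i_\ell$ in their difference graph. Say that $i_{t-1}$ *can give* if losing $g_t$ preserves (L), and that $i_t$ *can take* if receiving $g_t$ preserves (U).

By acyclicity and maximality, $\mathbf y_{i_0}\subseteq\mathbf x_{i_0}\setminus\{g_1\}$ and $\mathbf x_{i_\ell}\cup\{g_\ell\}\subseteq\mathbf y_{i_\ell}$. Thus $i_0$ can give and $i_\ell$ can take. An intermediate agent $i$ can take if $q(\mathbf x_i)\le1$. Otherwise she can give, since the lost good witnesses (L).

Let $t\ge1$ be least such that $i_t$ can take. Then $i_{t-1}$ can give. Transfer $g_t$, which thereby reaches its owner in $\mathbf y$, and repeat. ∎

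**Lemma 3.4.** *Any two fPO allocations $\mathbf x,\mathbf y$ are joined by at most $m$ transfers through fPO allocations in which the bundle of each agent $i$ contains $\mathbf x_i\cap\mathbf y_i$ and is contained in $\mathbf x_i$ or in $\mathbf y_i$.*

*Proof.* Let $w$ and $w'$ support $\mathbf x$ and $\mathbf y$, and put $\rho_g=p_g/p'_g$. Move each good whose two owners differ directly to its owner in $\mathbf y$, in increasing order of $\rho_g$. Break ties by a reverse topological order of the difference graph.

If $i$ loses $h$ and receives $g$, then $\rho_h\le w_i/w'_i\le\rho_g$, and the difference graph contains $g\to i\to h$. So $h$ moves first. This proves the claim about bundles.

Now let $\rho$ be the ratio of the good just moved. The weights $\max\{w_i,\rho w'_i\}$ give prices $\max\{p_g,\rho p'_g\}$. The owner of $g$ in $\mathbf y$ attains this price if $\rho_g\le\rho$, and its owner in $\mathbf x$ attains it if $\rho_g\ge\rho$. These weights therefore support the current allocation. ∎

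### 3.2 Fractional States

Let $\beta_i=1$ for $i\in I$ and $\beta_i=0$ otherwise. A *state* is a pair $(\mathbf z,w)$ such that $w$ supports $\mathbf z$ and, with $s_i=q(\mathbf z_i)$, each agent satisfies
$$s_i=\beta_i,\qquad\text{or}\qquad s_i>\beta_i\ \text{ and }\ \hat q(\operatorname{supp}\mathbf z_i)\le1.$$
Agents of the second kind are *rich*. Put $Q=\sum_gq_g=\sum_is_i$. A solution that is pEF1 for $I$ is a state with $Q\le3n$.

A state $(\mathbf z',w')$ *follows* $(\mathbf z,w)$ if $q'\le q$, $s'\le s$, and $Q-Q'\le\delta$.

**Lemma 3.5.** *Every state $(\mathbf z,w)$ is followed by a state with $Q'=Q-\delta$ or $s'=\beta$.*

*Proof.* In any state, each $i\in I$ has weight at least $1/v_i(M)$, so prices are bounded away from zero. If $n\notin I$, we can thus fix $\varepsilon\in(0,w_n]$ such that $\mathrm{MBB}_n$ is empty in every state where $n$ has weight $\varepsilon$.

Consider the states with $w'\le w$, $s'\le s$ and $Q'\ge Q-\delta$, and also $w'_n\ge\varepsilon$ if $n\notin I$. This set is nonempty and bounded. It is closed, because the support of a limit is contained in the supports of all nearby points. Choose $(\mathbf z',w')$ in it minimizing $\sum_iw'_i$. Suppose that $Q'>Q-\delta$ and that some agent is rich. We obtain a contradiction by a local price change in the style of [8].

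Draw an arc $i\to j$ if $j$ holds a share of a good in $\mathrm{MBB}'_i$. Let $T$ consist of the rich agents and all agents who can reach one. Let $G$ be the set of goods of which some agent in $T$ holds a share. Every agent with an MBB good in $G$ lies in $T$. Every agent in $T$ has an MBB good, so if $n\in T\setminus I$, then $w'_n>\varepsilon$.

Multiply the weights in $T$ by $1-\eta$, for small $\eta>0$. Prices in $G$ fall by this factor, other prices are unchanged, and all MBB relations with goods of $G$ persist. In particular $\mathbf z'$ is still supported.

Each non-rich $i\in T$ has lost an amount $\Delta_i=O(\eta)$ of spending. Take a shortest path from $i$ to the set of rich agents. Along each arc, let the tail take from the head a share of capped price $\Delta_i$ of the good defining that arc. After doing this for all $i$, every non-rich agent $j$ again spends $\beta_j$. The rich agents have only lost shares.

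For small $\eta$, shares remain nonnegative, rich agents remain rich, and the total capped price remains above $Q-\delta$. This contradicts minimality. ∎

**Lemma 3.6.** *If two states have $s=s'=\beta$, then $q=q'$. In particular, each follows the other.*

*Proof.* Let $A=\{i:w'_i>w_i\}$ and $G=\{g:p'_g>p_g\}$. In $\mathbf z$, the agents of $A$ hold only goods of $G$. In $\mathbf z'$, the goods of $G$ are held only by agents of $A$. Hence
$$\sum_{i\in A}\beta_i\le q(G)\le q'(G)\le\sum_{i\in A}\beta_i .$$
So $q=q'$ on $G$. Exchanging the two states handles the goods with $p'_g<p_g$. ∎

### 3.3 Rounding

We refine the forest rounding of [2] so that every large error falls short of a whole good by at least $\gamma$.

**Lemma 3.7.** *Let $\mathbf z$ be a fractional allocation whose support is a forest, and let $q$ be positive. There is an allocation with $\mathbf x_i\subseteq\operatorname{supp}\mathbf z_i$ for all $i$, such that each error $e_i=q(\mathbf x_i)-q(\mathbf z_i)$ satisfies one of the following:*

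- (a) $|e_i|\le2n\gamma$;
- (b) $0<e_i\le q_g-\gamma$ *for some* $g\in\mathbf x_i$;
- (c) $0<-e_i\le q_g-\gamma$ *for some* $g\in\operatorname{supp}\mathbf z_i\setminus\mathbf x_i$.

*Proof.* Root each tree at an agent. Let $n_i$ count the agents in the subtree of $i$, including $i$, and put $f_{ig}=q_gz_{ig}$.

A child $j$ of a good $g$ is *heavy* if $f_{jg}>n_j\gamma$. She is *dominant* if in addition $q_g-f_{jg}<n_j\gamma$. A dominant child holds more than half of $g$, so there is at most one. If there is one, give $g$ to her. If no child is heavy, give $g$ to its parent. Call the other goods *free*. Each of them will go to its parent or to a heavy child.

Under these rules, the contribution $\varepsilon_j$ of $g$ to the error of a child $j$ satisfies
$$|\varepsilon_j|\le n_j\gamma\qquad\text{or}\qquad|\varepsilon_j|\le q_g-n_j\gamma. \tag{1}$$
Indeed, a child who receives $g$ is heavy, and one who does not is not dominant. Put $\varepsilon_j=0$ for a root $j$.

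A non-free good contributes to its parent's error at most $\gamma\sum_jn_j$ in absolute value, where $j$ ranges over the children of the good. The non-free child goods of $i$ therefore contribute at most $(n_i-1)\gamma$ in total.

Process the agents from the roots downward. Let $E_i$ be the combined contribution of the parent good and the non-free child goods of $i$. If $|\varepsilon_i|\le n_i\gamma$, then $E_i$ satisfies (a). Otherwise $E_i$ has the sign of $\varepsilon_i$, and by (1) it satisfies (b) or (c) with the parent good as witness.

Now add the free child goods to the bundle of $i$ one at a time. Her error starts at or below $E_i$ and ends at or above $E_i$. If it starts nonnegative, keep none of them. If it ends nonpositive, keep all. In these cases $e_i$ lies between $0$ and $E_i$, so one of (a)–(c) holds.

Otherwise the error crosses zero when some good $g$ is added. Stop just before or just after $g$, so that $|e_i|\le q_g/2$. If $q_g<2\gamma$ or $e_i=0$, then (a) holds. If not, $q_g/2\le q_g-\gamma$ gives (b) or (c). In all cases, give each free child good that $i$ does not keep to a heavy child. ∎

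**Lemma 3.8.** *Suppose that $(\mathbf z',w')$ follows $(\mathbf z,w)$. There are allocations $\mathbf x$ and $\mathbf x'$, supported by and balanced at $w$ and $w'$ respectively, that are joined by at most $m$ transfers through fPO allocations balanced at $w'$.*

*Proof.* Put flow $q'_g|z_{ig}-z'_{ig}|$ on each arc of the difference graph. Flow is conserved at goods. The net inflow at agent $i$ is
$$s'_i-q'(\mathbf z_i)\le q(\mathbf z_i)-q'(\mathbf z_i).$$
The right-hand sides are nonnegative and sum to $Q-Q'\le\delta$. As the graph is acyclic, at most $\delta$ flows through any good:
$$q'_g\sum_i\max\{z'_{ig}-z_{ig},0\}\le\delta. \tag{2}$$

Call $g$ *stable* if some agent holds a share of it in both states. By (2), an unstable good has $q'_g\le\delta$. Form $\tilde{\mathbf z}$ from $\mathbf z'$ as follows: for each stable $g$, pass the shares of the agents with $z_{ig}=0$ to an agent who holds a share in both states. By (2), $|q'(\tilde{\mathbf z}_i)-s'_i|\le m\delta$.

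Apply Lemma 3.7 to $\tilde{\mathbf z}$ and $q'$, obtaining $\mathbf x'$ and errors $e_i$. Form $\mathbf x$ from $\mathbf x'$ by giving each unstable good to an agent who holds a share of it in $\mathbf z$. Then $\mathbf x_i\subseteq\operatorname{supp}\mathbf z_i$ and $\mathbf x'_i\subseteq\operatorname{supp}\mathbf z'_i$, so both allocations are supported as required.

Let $C_i$ be the set of stable goods in $\mathbf x'_i$. We have $0\le s_i-s'_i\le\delta$, and $0\le q(X)-q'(X)\le\delta$ for all $X\subseteq M$. Hence, for $X\in\{C_i,\mathbf x_i,\mathbf x'_i\}$,
$$|q'(X)-s'_i-e_i|\le2m\delta\le\gamma,\qquad |q(X)-s_i-e_i|\le(2m+1)\delta\le\gamma. \tag{3}$$
A witness $g$ in (b) or (c) has $q_g\ge q'_g>\gamma>\delta$. It is therefore stable, has the same owner in $\mathbf x$ and $\mathbf x'$, and lies in $\mathrm{MBB}_i\cap\mathrm{MBB}'_i$.

We check that $\mathbf x$ is balanced at $w$, using (3) and $(2n+1)\gamma\le\frac1{2m}$.

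- **Condition (L).** Here $s_i\ge1$. In cases (a) and (b), $q(\mathbf x_i)\ge1-\frac1{2m}$. In case (c), $q(\mathbf x_i)+q_g\ge1+e_i-\gamma+q'_g\ge1$.
- **Condition (U).** For a rich agent this follows from $\mathbf x_i\subseteq\operatorname{supp}\mathbf z_i$. Any other agent has $s_i\le1$. In cases (a) and (c), $\hat q(\mathbf x_i)\le(1-\frac1m)(1+\frac1{2m})\le1$. In case (b), $q(\mathbf x_i)-q_g\le1+e_i+\gamma-q'_g\le1$.

The same computations at $w'$ show that $C_i$ satisfies (L) and that $\mathbf x'_i$ satisfies (U). Since $q'\le q$, the bundle $\mathbf x_i$ also satisfies (U) at $w'$.

In the sequence given by Lemma 3.4, the bundle of $i$ contains $C_i$ and lies in $\mathbf x_i$ or $\mathbf x'_i$. Every allocation in it is therefore balanced at $w'$. ∎

We can now assemble the sequence.

*Proof of Theorem 3.1.* From each of the two solutions, apply Lemma 3.5 until $s=\beta$. Since $Q\le3n$, this takes $O(n/\delta)=O(n^2m^2)$ steps. By Lemma 3.6, the two chains join into a single chain in which, of any two consecutive states, one follows the other.

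Apply Lemma 3.8 to each consecutive pair, reversing its transfers when necessary. At each state, connect the two resulting allocations by Lemma 3.3. That lemma also attaches the given allocations at the two ends, because each is balanced at its own weights. We use at most $2m$ transfers per state, and Lemma 3.2 gives the fairness guarantee. ∎

*Proof of Theorem 1.1.* We remove degeneracy by perturbation, as is standard for Fisher markets [12]. For $\eta\in(0,1)$, multiply each $v_{ig}$ with $g\notin\mathbf x_i$ by its own generic factor in $(1-\eta,1)$. Every cycle contains such a pair $(i,g)$, so the new instance is nondegenerate. It satisfies Hall's condition, and $(\mathbf x,w)$ is still pEF1 for the incumbents.

Proposition 2.2 supplies a solution of the new instance that is pEF1 for $N$. Theorem 3.1, with $I=N\setminus\{n\}$, supplies a sequence leading to it. There are finitely many sequences of the permitted length, so one of them occurs for arbitrarily small $\eta$.

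Its properties pass to the limit. For $\mathrm{EF}^1_1$ this holds because the condition is a finite disjunction of weak inequalities. Next, an allocation $\mathbf y$ is fPO exactly when the system $w_iv_{ig}\ge w_jv_{jg}$, for $g\in\mathbf y_i$ and $j\in N$, has a positive solution. The pEF1 condition adds $w_i\hat v_i(\mathbf y_i)\le1\le w_iv_i(\mathbf y_i)$, where $\hat v_i$ omits a most valuable good. The zero values do not depend on $\eta$. After taking logarithms, both are systems of difference constraints on a fixed graph, with one extra vertex for the constant $1$. Such a system is feasible exactly when it has no negative cycle, which is a closed condition. ∎

## 4 Our Instances

Fix $k,r,R,n$ as in Theorem 1.2, and put
$$d=\Big\lfloor\frac{n-k-3}{2k+4}\Big\rfloor,\qquad P=(R+1)\big(r+1+2k(k+1)\big)+k(3k+4),$$
$$\sigma_j=(2R+1)^{d-j}\quad(0\le j\le d),\qquad C=R\sigma_0,\qquad H=4nC.$$

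**Agents.** The newcomer is called $a_0$. The incumbents form *teams*, each consisting of a *leader* and several other agents, called its *members*. For each level $j\in[d]$ there are two teams, led by $a_j$ and $b_j$, with $k+1$ members each. The remaining incumbents form the *base team*, which has level $0$ and leader $b_0$. It has between $k+1$ and $3k+4$ members.

**Goods.** Each good $g$ has a *size* $\mu_g$, a set of *neighbors*, and an integer *bonus* $c_{ig}$ for each agent $i$. Non-neighbors have bonus $-H$. Large goods have size $P+k+1$, and all other goods have size $1$. In the table, the index $t$ ranges over $\{0,\dots,R\}$.

| Goods | Number | Neighbors (bonus) |
|---|---|---|
| Large goods of a team | one per member | its leader and members ($0$) |
| Private goods of a member $y$ | $P$ | $y$ ($0$) |
| Pool of a base member $y$ | $k$ | $y$ ($0$), $b_0$ ($-1$) |
| Pool of a member $y$ led by $a_{j+1}$ | $2k$ for each odd $t$ | $y$ ($0$), $a_j$ ($-t\sigma_j$), $b_j$ ($t\sigma_j$) |
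| Pool of a member $y$ led by $b_{j+1}$ | $2k$ for each even $t$ | $y$ ($0$), $a_j$ ($-t\sigma_j$), $b_j$ ($t\sigma_j$) |
| Dial $j$, for $0\le j\le d$ | $r+1$ for each $t$ | $a_j$ ($-t\sigma_j$), $b_j$ ($t\sigma_j$) |

Bonuses of neighbors lie in $[-C,C]$, and every good has an incumbent neighbor. Each $a_j$ and each $b_j$ is a neighbor of at most $P$ goods of size $1$. Charging large and private goods to the members, and all other goods to the leaders $b_j$, gives $m\le n(P+1)\le20k^2rnR$.

**Valuations.** For any integer $W\ge4nH^2\mu(M)$, put
$$v_{ig}=\mu_g(W+c_{ig}).$$

## 5 Analysis of Our Instances

We first show that fairness and efficiency make the instance rigid, and then count moves.

### 5.1 Rigidity

Let $\mu^{(k)}(S)$ be the size of $S$ after its $k$ largest goods are removed, or $0$ if $|S|\le k$. A *potential* for $\mathbf x$ is a vector $u\in\mathbb R^N$ with
$$u_i+c_{ig}\ge u_j+c_{jg}\qquad(i,j\in N,\ g\in\mathbf x_i).$$

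**Lemma 5.1.** *If $i$ is EF$k$ toward $j$, then $\mu(\mathbf x_i)\ge\mu^{(k)}(\mathbf x_j)$. Every fPO allocation has a potential.*

*Proof.* We have $|v_i(S)/W-\mu(S)|<1/2$ for every $S$. Since sizes are integers, the first claim follows.

For the second, take distinct agents $i_1,\dots,i_\ell$, put $i_{\ell+1}=i_1$, and take goods $g_t\in\mathbf x_{i_t}$. Supporting weights give
$$\prod_t(1+c_{i_tg_t}/W)\ge\prod_t(1+c_{i_{t+1}g_t}/W).$$
For $|c|\le H$ we have $|W\ln(1+c/W)-c|\le H^2/W\le\frac1{4n}$. The integer $\sum_t(c_{i_tg_t}-c_{i_{t+1}g_t})$ is thus at least $-1/2$, hence nonnegative. So the difference constraints defining a potential have no negative cycle. ∎

For a potential $u$, write $D_j=u_{a_j}-u_{b_j}$. Call an allocation *early* if the incumbents are EF$k$ toward one another and it has a potential with $D_0\le2C$. For an early allocation, $u$ always denotes such a potential.

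**Lemma 5.2.** *In an early allocation every good is held by a neighbor, and*
$$P+1\le\max_i\mu^{(k)}(\mathbf x_i)\le\min_i\mu(\mathbf x_i)\le P+k,$$
*where $i$ ranges over the incumbents.*

*Proof.* Sort the incumbents by potential, and cut the list at every gap larger than $4C$. Each part spans at most $4C(n-2)$. Let $S$ be the highest part and $T$ the lowest. We use two facts.

**(A)** *If $g$ has a neighbor $j\in S$, then its holder $i$ is a neighbor. Moreover $i\in S$, or else $i=a_0$ and $b_0\in S$.*

Indeed, $u_i\le u_j+4C(n-2)+2C$ and $u_i+c_{ig}\ge u_j-C$, so $c_{ig}>-H$. It follows that $u_i\ge u_j-2C$. If $i=a_0$, this gives $u_{b_0}\ge u_j-4C$.

**(B)** *If $i\in T$ holds $g$, then $i$ is a neighbor of $g$, and every incumbent neighbor $j$ of $g$ lies in $T$.*

Indeed, $u_i+c_{ig}\ge u_j-C\ge u_i-4C(n-2)-C$, so $c_{ig}>-H$. It follows that $u_j\le u_i+2C$.

Put $U=\max_{i\in S}\mu^{(k)}(\mathbf x_i)$ and $L=\min_{i\in T}\mu(\mathbf x_i)$. By Lemma 5.1, $U\le L$.

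Consider a team of least level that meets $S$. By (A), its large goods are held by its agents in $S$. If the leader holds them all, then $U\ge P+k+1$. Otherwise some member $y\in S$ holds one, and by (A) she also holds her private goods.

She holds her whole pool as well. For a base member this follows from (A) and $u_y\ge u_{b_0}$. For any other member it follows from (A) and the choice of the team. Removing her $k$ largest goods removes at most $k-1$ goods of size $1$. A base pool has $k$ goods and any other pool has at least $2k$. Consequently,
$$U\ge P+1,\quad\text{and}\quad U\ge P+k+1\ \text{ if $S$ misses the base team.} \tag{4}$$

Next consider a team of least level that meets $T$. Some agent $y\in T$ of this team holds no large good. If the team lies in $T$, this follows from (B), because it has more agents than large goods. Otherwise (B) shows that it holds for every agent of the team in $T$.

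If $y$ is the leader, then $\mu(\mathbf x_y)\le P$. If $y$ is a member at level $j+1$, then $b_j\notin T$, so she holds no pool good and again $\mu(\mathbf x_y)\le P$. If $y$ is a base member, then $\mu(\mathbf x_y)\le P+k$. When the base team meets $T$ without lying in $T$, either we may take $y=b_0$, or $b_0\notin T$ and $y$ holds no pool good. Consequently,
$$L\le P+k,\quad\text{and}\quad L\le P\ \text{ unless $T$ contains the base team.} \tag{5}$$

By (4), (5) and $U\le L$, the base team lies in $T$ and meets $S$. So $S=T$ is the set of all incumbents, and the lemma follows from (A), (4) and (5). ∎

**Lemma 5.3.** *In an early allocation, fix $0\le j<d$ and put $\theta_t=\max\{u_{a_j}-t\sigma_j,\ u_{b_j}+t\sigma_j\}$ for $0\le t\le R$. Then*
$$u_{a_{j+1}}=\min_{t\text{ odd}}\theta_t,\qquad u_{b_{j+1}}=\min_{t\text{ even}}\theta_t.$$

*Proof.* Let $z$ be either leader of level $j+1$, and let $t$ range over the indices of her team's parity. By Lemma 5.2, $z$ holds at least one of her team's $k+1$ large goods, but not all of them. So some member $y$ holds a large good and some member $y'$ holds none. This gives $u_y=u_z\ge u_{y'}$.

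Since $\mu(\mathbf x_{y'})\ge P+1$, agent $y'$ holds a pool good. Hence $u_{y'}\ge\min_t\theta_t$.

Since $\mu^{(k)}(\mathbf x_y)\le P+k$, agent $y$ holds at most $2k-1$ pool goods. For every $t$, one of her $2k$ pool goods of index $t$ is therefore held by $a_j$ or $b_j$. Hence $u_y\le\min_t\theta_t$. ∎

### 5.2 Number of Moves

Let $F_j$ be the number of goods of dial $j$ held by $a_j$.

**Lemma 5.4.** *Let $0\le j<d$ and $0\le t\le R$. Suppose that an early allocation has $(r+1)t<F_j<(r+1)(t+1)$. Then $F_{j+1}=(r+1)(R+1)$ if $t$ is even, and $F_{j+1}=0$ if $t$ is odd.*

*Proof.* A good of dial $j$ with index $t'$ is held by $a_j$ if $D_j>2t'\sigma_j$, and by $b_j$ if $D_j<2t'\sigma_j$. The hypothesis therefore forces $D_j=2t\sigma_j$. It follows that $\theta_{t'}=\theta_t+|t-t'|\sigma_j$ for all $t'$.

By Lemma 5.3, $D_{j+1}=\sigma_j>2R\sigma_{j+1}$ if $t$ is even, and $D_{j+1}=-\sigma_j<0$ if $t$ is odd. So $a_{j+1}$ holds all of dial $j+1$ in the first case and none of it in the second. ∎

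*Proof of Theorem 1.2.* Let $\mathbf x^0,\dots,\mathbf x^\ell$ be an EF$k$ admission sequence made of $r$-moves. All values are positive, so the newcomer holds nothing in $\mathbf x^0$. Her potential can then be lowered at will, and $\mathbf x^0$ is early.

In an early allocation, the newcomer's bundle has size at most $P$, while some incumbent has $\mu^{(k)}(\mathbf x_i)\ge P+1$. By Lemma 5.1, $\mathbf x^\ell$ is not early. Let $\mathbf x^{h+1}$ be the first allocation that is not early.

If $b_0$ holds a good of dial $0$, every potential has $D_0\le2C$. So she holds no such good in $\mathbf x^{h+1}$, and at most $r$ in $\mathbf x^h$. Thus $F_0=0$ at time $0$ and $F_0>(r+1)R$ at time $h$.

During $[0,h]$, the goods of dial $j$ are held only by $a_j$ and $b_j$. Each move therefore changes $F_j$ by at most $r$. Call a subinterval of $[0,h]$ a *sweep of dial $j$* if $F_j=0$ at one end and $F_j>(r+1)R$ at the other.

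Read a sweep from the end where $F_j=0$. For $t=0,\dots,R$, let $h_t$ be the first time at which $F_j>(r+1)t$. At that time $F_j\le(r+1)t+r$. The times $h_0,\dots,h_R$ are thus distinct and occur in this order, so the sweep has at least $R$ moves. If $j<d$, Lemma 5.4 shows that each of the $R$ intervals between consecutive times $h_t$ is a sweep of dial $j+1$. These intervals share no move.

By downward induction, a sweep of dial $j$ has at least $R^{d-j+1}$ moves. The interval $[0,h]$ is a sweep of dial $0$, and $d+1=\lfloor(n+k+1)/(2k+4)\rfloor$. ∎

## 6 Conclusion

Admitting one agent by bounded moves while preserving fPO takes $(m/n)^{\Theta(n)}$ moves in the worst case if the incumbents remain EF$k$, for fixed $k$ and in the range of Corollary 1.3. Under Hall's condition and from a pEF1 start, polynomially many transfers suffice if they accept $\mathrm{EF}^1_1$ in the meantime.

Our lower bound relies on supporting weights, and we do not know whether it survives when fPO is weakened to Pareto optimality. We also do not know whether polynomially many transfers suffice if the good added to the envious agent's bundle must be the one removed from the envied bundle. Finally, we have not tried to optimize the bound $O(n^2m^3)$.

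## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2018.

[2] S. Barman and S. K. Krishnamurthy. On the proximity of markets with integral equilibria. *AAAI*, 2019.

[3] S. Barman, S. K. Krishnamurthy, and R. Vaish. Finding fair and efficient allocations. *EC*, 2018.

[4] R. Bredereck, E. Deltl, T. Inamdar, P. Jain, P. Pandey, and B. Sun. Reaching fairness by reallocating goods. arXiv:2608.30669.

[5] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation*, 2019.

[6] H. Chandramouleeswaran, P. Nimbhorkar, and N. Rathi. Fair division in a variable setting. arXiv:2410.14421.

[7] R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. *SIAM Journal on Computing*, 2018.

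[8] N. R. Devanur, C. H. Papadimitriou, A. Saberi, and V. V. Vazirani. Market equilibrium via a primal–dual algorithm for a convex program. *Journal of the ACM*, 2008.

[9] F. Frank and W. Suksompong. Reconfiguration in fair division revisited. arXiv:2609.15358.

[10] A. Igarashi, N. Kamiyama, W. Suksompong, and S. M. Yuen. Reachability of fair allocations via sequential exchanges. *Algorithmica*, 2024.

[11] R. Mahara. A polynomial-time algorithm for fair and efficient allocation with a fixed number of agents. arXiv:2411.01810.

[12] J. B. Orlin. Improved algorithms for computing Fisher's market clearing prices. *STOC*, 2010.

[13] F. Sandomirskiy and E. Segal-Halevi. Efficient fair division with minimal sharing. *Operations Research*, 2022.

[14] N. Shah. Computing fair and efficient allocations of indivisible chores is PPAD-complete. arXiv:2612.40895.
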